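# A Short Proof of the Horizon-free Generalization of Adversarial Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Li, Yu and Luo showed that on Reset Cliff MDPs, vanilla adversarial imitation learning (VAIL) needs only $O(|\mathcal S|/\varepsilon^2)$ expert trajectories, whatever the horizon. Their proof solves a non-convex problem by a long backward induction. We give a self-contained proof of about a page. It rests on one observation: no policy visits an expert state-action pair more often than the expert does, so the expert minimizes every term of the suitably rewritten objective at once. The argument describes all minimizers and gives their exact worst-case value gap. A few more lines cover approximate minimizers. We also show that normalization of the estimated expert distribution cannot be replaced by unbiasedness, and we correct a related claim about MIMIC-MD.

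## 1 Introduction

An imitation learner builds a policy from expert trajectories without seeing rewards. Behavioral cloning (BC) copies the demonstrated actions. It has no guidance at other states, and its mistakes there compound over the horizon [Ross and Bagnell, 2010]. Adversarial imitation learning (AIL) matches state-action distributions instead, and often succeeds on long tasks with very few demonstrations [Ho and Ermon, 2016].

Xu et al. [2021] explained this contrast on *Reset Cliff* MDPs, where one wrong action forfeits all later rewards. On this class, BC can require order $|\mathcal S|H^2/\varepsilon$ trajectories [Rajaraman et al., 2020]. The main theorem of Xu et al. (their Theorem 3) says that AIL requires only $O(|\mathcal S|/\varepsilon^2)$. The statement is simple, but the proof is not. We therefore ask:

> **Is there a direct reason why AIL is horizon-free on Reset Cliff?**

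### 1.1 Problem Formulation

Let $P_h^\pi$ be the state-action distribution of a policy $\pi$ at step $h$, and let $\widehat P_h$ be its empirical counterpart in $m$ expert trajectories. VAIL knows the transitions and returns any minimizer $\pi^{\rm AIL}$ of

$$
f(\pi)=\sum_{h=1}^H\big\|P_h^\pi-\widehat P_h\big\|_1 . \tag{1}
$$

We want to bound the value gap $V^{\pi^{\rm E}}-V^{\pi^{\rm AIL}}$ to the expert $\pi^{\rm E}$, however ties are broken.

**Challenges.** The triangle inequality charges one estimation error per step, which gives a gap of order $H\sqrt{|\mathcal S|/m}$. Removing the factor $H$ requires information about the minimizers themselves. Yet $f$ is non-convex in $\pi$, and each $\pi_h$ affects all later terms.

### 1.2 Our Contributions

First, we reprove the horizon-free theorem, in expectation and with high probability (Theorem 1). This includes the fact behind it, that VAIL recovers the expert before the last step (Proposition 1). We compare a policy with the expert term by term, and never optimize one step with the others fixed.

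Second, the same comparison handles optimization error, under weaker conditions than before (Theorem 2). Table 1 summarizes the differences.

**Table 1.** Two analyses of VAIL on Reset Cliff. Here $\Delta$ is the total variation estimation error at step $H$, and $\eta$ is the optimization error. The constants $c(\pi)\le\kappa$ are defined in Section 3.

| | Argument for exact minimizers | Gap, exact | Gap, approximate |
|---|---|---|---|
| Xu et al. [2021] | Six-page backward induction and seven lemmas | $4\Delta$ | $4\Delta+4\eta/c(\pi)$ |
| This paper | One inequality and one identity | $\Delta$ (attained) | $\Delta+\eta/\kappa$ |

Finally, we show that the conclusion can fail for unbiased estimates that are not normalized (Section 4). We do not revisit the unknown-transition results of Xu et al., which are independent of the horizon-free theorem.

All proofs are in the Appendix. The entire proof of the main theorem is in Appendices A.1–A.3.

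### 1.3 Related Work

The Reset Cliff class, the horizon-free theorem and the recovery property are due to Xu et al. [2021]. The class extends hard instances of Rajaraman et al. [2020]. The follow-up paper of Xu et al. [2022] states the gap as $O(\min\{1,\sqrt{|\mathcal S|/m}\})$ and again argues by backward induction, under the name *stage-coupled analysis*. We know of no shorter earlier proof.

Some of our ingredients appear in the appendix of Xu et al. [2021] in other roles. They deduce that the expert minimizes (1) *from* their recovery result. They use last-step domination by the expert once, when treating approximate solutions. One of their optimization lemmas compares total masses, as we do. Our simplification is to start from domination at every step, which makes the stage-by-stage optimization unnecessary.

Xu et al. [2026] study entropy-regularized matching on a different class of MDPs. Using duality and dynamic programming, they show that the learned Q-function prefers expert actions at unvisited states. Their use of a demonstrated pair with maximal dual reward is analogous to our use of a state that the data do not under-sample. In general MDPs, a matching learner can gain by leaving the expert in order to fit sampling noise [Swamy et al., 2022]. Our observation is that Reset Cliff offers no such gain.

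The positive-part formula for the $\ell_1$ distance is classical. So is the $\ell_1$ risk bound for empirical distributions (see, e.g., Han et al. [2015]). We include the short proofs of both.

## 2 Preliminary

**Episodic Markov Decision Process.** An MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, a horizon $H$, an initial distribution $\rho$, transitions $P_h(\cdot\mid s,a)$ and rewards $r_h(s,a)$. A policy specifies action distributions $\pi_h(\cdot\mid s)$ for $1\le h\le H$. We write

$$
P_h^\pi(s,a)=\mathbb P^\pi(s_h=s,\,a_h=a),\qquad V^\pi=\sum_{h,s,a}P_h^\pi(s,a)\,r_h(s,a).
$$

**Imitation Learning.** The dataset $\mathcal D$ consists of $m\ge1$ independent trajectories of a deterministic expert $\pi^{\rm E}$. The *empirical estimate* $\widehat P_h(s,a)$ is the fraction of them with $(s_h,a_h)=(s,a)$.

**Notation.** We put $z_+=\max\{z,0\}$.

## 3 Generalization of VAIL on Reset Cliff

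### 3.1 Why Does VAIL Recover the Expert?

The mechanism is already visible in the MDP of Example 2 of Xu et al. [2021], which we use with a single demonstration.

**Example 1.** Let $H=2$. The initial state is uniform on two good states $s^1,s^2$. The expert action $a^1$ earns reward 1 and redraws the state uniformly from these two. The other action earns nothing and leads to an absorbing state with no reward. Suppose the demonstration visits $s^1$ twice.

Put $\alpha=\pi_1(a^1\mid s^1)$, $\beta=\pi_1(a^1\mid s^2)$ and $\gamma=\pi_2(a^1\mid s^1)$. Then

$$
f(\pi)=2\Big(1-\frac{\alpha}{2}\Big)+2\Big(1-\frac{\gamma(\alpha+\beta)}{4}\Big).
$$

At step 2, the data ask for more mass at $s^1$ than any policy can deliver. Every earlier mistake reduces the mass delivered. Hence $\beta=1$ at the optimum, although $s^2$ was never demonstrated.

The general setting is as follows.

**Assumption 1 (Reset Cliff).** The states are split into a set $\mathcal G$ of good states and a set of bad states, with $\rho(\mathcal G)=1$.

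- The expert plays $a^1$ on $\mathcal G$. The reward is 1 on $\mathcal G\times\{a^1\}$ and 0 elsewhere.
- From a good state, $a^1$ leads to a good state, and $P_h(t\mid s,a^1)>0$ for all $s,t\in\mathcal G$.
- Every other state-action pair leads to a bad state.

This is Assumption 2 of Xu et al. [2021], as spelled out in their Appendix D.6, where the expert never visits a bad state. Let

$$
\kappa=\min_{h<H,\ s,t\in\mathcal G}P_h(t\mid s,a^1)\in(0,1],
$$

with $\kappa=1$ if $H=1$.

Call an estimate *admissible* if each $\widehat P_h$ is a probability distribution on $\mathcal G\times\{a^1\}$. The empirical estimate is admissible. Given an admissible estimate and a policy $\pi$, define for $s\in\mathcal G$

$$
p_h(s)=P_h^{\pi^{\rm E}}(s,a^1),\qquad q_h(s)=\widehat P_h(s,a^1),\qquad x_h(s)=P_h^\pi(s,a^1).
$$

From now on, sums over states run over $\mathcal G$. Both $p_h$ and $q_h$ sum to 1. Put

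$$
g_h=\sum_s\big(p_h(s)-x_h(s)\big),\qquad
\Delta=\sum_s\big(p_H(s)-q_H(s)\big)_+=\tfrac12\|p_H-q_H\|_1 .
$$

Thus $g_h$ is the probability that $\pi$ earns no reward at step $h$, and $V^{\pi^{\rm E}}-V^\pi=\sum_h g_h$.

**Lemma 1.** *Under Assumption 1, every policy and every admissible estimate satisfy the following.*

- **C1 (Domination).** *We have $x_h\le p_h$ for all $h$. Moreover, $p_{h+1}(t)-x_{h+1}(t)\ge\kappa g_h$ for all $h<H$ and $t\in\mathcal G$.*
- **C2 (Shortfall form).** $f(\pi)=2\sum_{h,s}\big(q_h(s)-x_h(s)\big)_+$.

By C2, the objective only penalizes delivering too little mass. By C1, the expert delivers the most mass everywhere. So a minimizer must match the expert wherever $q_h\ge p_h$. Every step has such a state, and by C1 a mistake one step earlier would be felt there. This gives the following description.

**Proposition 1 (All Minimizers).** *Under Assumption 1, with any admissible estimate, the expert minimizes (1). A policy $\pi$ is a minimizer if and only if*

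1. *$\pi_h(a^1\mid s)=1$ for all $h<H$ and all $s\in\mathcal G$ with $p_h(s)>0$, and*
2. *$p_H(s)\,\pi_H(a^1\mid s)\ge\min\{p_H(s),q_H(s)\}$ for all $s\in\mathcal G$.*

*Every minimizer has value gap at most $\Delta$. If $|\mathcal A|\ge2$, some minimizer has value gap exactly $\Delta$.*

For $h\ge2$ we have $p_h\ge\kappa$, so condition 1 covers every good state. For $h=1$ it omits only states with $\rho(s)=0$, where $\pi_1(\cdot\mid s)$ affects neither the objective nor the value.

**Theorem 1 (Horizon-free Sample Complexity).** *Under Assumption 1, let $\pi^{\rm AIL}$ be any minimizer of (1) with the empirical estimate from $m\ge1$ trajectories. Its value gap is at most 1, and*

$$
V^{\pi^{\rm E}}-\mathbb E\big[V^{\pi^{\rm AIL}}\big]\le\frac12\sqrt{\frac{|\mathcal G|-1}{m}} .
$$

*For $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
V^{\pi^{\rm E}}-V^{\pi^{\rm AIL}}\le\frac12\sqrt{\frac{|\mathcal G|-1}{m}}+\sqrt{\frac{\ln(1/\delta)}{2m}} .
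$$

*In particular, $m\ge|\mathcal S|/(4\varepsilon^2)$ trajectories give an expected gap of at most $\varepsilon$, for every $H$.*

This contains Theorem 3 of Xu et al. [2021] and its high-probability version. The bounds do not depend on $\kappa$.

### 3.2 What If the Optimization Is Inexact?

C1 also measures how much a mistake raises the objective. Approximate minimizers therefore need no new idea.

**Theorem 2 (Approximate Minimizers).** *Under Assumption 1, with any admissible estimate, suppose $f(\pi)\le\min f+\eta$. Then*

$$
V^{\pi^{\rm E}}-V^\pi\le\Delta+\eta/\kappa .
$$

Xu et al. [2021, Appendix F.3] obtain $4\Delta+4\eta/c(\pi)$ for a restricted set of policies, where

$$
c(\pi)=\min_{\ell<h,\ s,t\in\mathcal G}\mathbb P^\pi(s_h=t\mid s_\ell=s,\ a_\ell=a^1).
$$

Taking $h=\ell+1$ shows that $c(\pi)\le\kappa$. Theorem 2 thus implies their bound. It also applies to all policies, with a constant that does not depend on the policy.

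## 4 Beyond the Empirical Estimate

Proposition 3 of Xu et al. [2021] is worded for any *unbiased* estimate. Its proof uses their Fact 1, which asserts that unbiased estimates are admissible in our sense. Proposition 1 covers all admissible estimates. However, an unbiased estimate need not have total mass 1, and the conclusion can then fail.

This happens for MIMIC-MD [Rajaraman et al., 2020], which we take in the form given by Xu et al. [2021]. Split $\mathcal D$ into halves $\mathcal D_1,\mathcal D_2$ of size $n=m/2$. Call a prefix $(s_1,\dots,s_h)$ *covered* if each $s_\ell$ occurs at step $\ell$ in $\mathcal D_1$. The estimate assigns to $(s,a^1)$ the mass

$$
\widetilde q_h(s)=\mathbb P^{\pi^{\rm E}}(s_h=s,\ \text{prefix covered})+\frac1n\,\#\{\text{trajectories in }\mathcal D_2:\ s_h=s,\ \text{prefix not covered}\},
$$

and assigns zero to all other pairs. It is unbiased. MIMIC-MD minimizes (1) with this estimate, over policies that copy the expert on $\mathcal D_1$.

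**Proposition 2 (Unbiasedness Is Not Enough).** *For every $H\ge2$ and even $m\ge2$, there is a three-state Reset Cliff MDP on which MIMIC-MD, with some tie-breaking rule, has expected value gap at least $H/(16m)$.*

So the horizon-free claim for MIMIC-MD (Theorem 5 of Xu et al. [2021]) does not hold for arbitrary minimizers. Their theorem on VAIL is unaffected. Normalizing the estimate restores both rates that they state for MIMIC-MD.

**Corollary 1 (Normalized MIMIC-MD).** *Under Assumption 1, run MIMIC-MD with $q_h=\widetilde q_h/\|\widetilde q_h\|_1$ in place of $\widetilde q_h$. With any tie-breaking rule, the expected value gap is at most*

$$
\min\Big\{\sqrt{2|\mathcal G|/m},\ \ 2|\mathcal G|\sqrt H/m\Big\}.
$$

## 5 Conclusion

On Reset Cliff, the expert minimizes every term of the shortfall form of the matching objective. Every minimizer must therefore tie with the expert in every term. Each step has a state that the data do not under-sample, and a tie there rules out a mistake at the preceding step. Only the last step escapes this test, so VAIL pays for one estimation error instead of $H$.

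# Appendix

## A Proof of Results in Section 3

### A.1 Proof of Lemma 1

**C1.** A good state can be entered only by playing $a^1$ at a good state. Hence

$$
x_1(t)=\pi_1(a^1\mid t)\,\rho(t),\qquad
x_{h+1}(t)=\pi_{h+1}(a^1\mid t)\sum_s x_h(s)\,P_h(t\mid s,a^1).
$$

The vectors $p_h$ satisfy the same equations with the policy factors equal to 1. Therefore $p_1-x_1\ge0$ and

$$
p_{h+1}(t)-x_{h+1}(t)\ge\sum_s\big(p_h(s)-x_h(s)\big)P_h(t\mid s,a^1).
$$

By induction, $p_h-x_h\ge0$ for all $h$. The right side is then at least $\kappa g_h$.

**C2.** Sum the identity $|z|=2z_+-z$ over all state-action pairs, with $z=\widehat P_h(s,a)-P_h^\pi(s,a)$. These values of $z$ add up to zero, and $z_+$ vanishes outside $\mathcal G\times\{a^1\}$. Now sum over $h$. ∎

### A.2 Proof of Proposition 1

Since $x_h\le p_h$, each term in C2 satisfies

$$
\big(q_h(s)-x_h(s)\big)_+\ge\big(q_h(s)-p_h(s)\big)_+ .
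$$

The right side is the expert's term. So the expert is a minimizer, and $\pi$ is a minimizer exactly when equality holds in every term. If $q_h(s)\ge p_h(s)$, equality means $x_h(s)=p_h(s)$. Otherwise it means $x_h(s)\ge q_h(s)$. Thus $\pi$ is a minimizer if and only if

$$
x_h(s)\ge\min\{p_h(s),q_h(s)\}\qquad\text{for all }h\text{ and all }s\in\mathcal G. \tag{2}
$$

Assume (2) and fix $h<H$. As $p_{h+1}$ and $q_{h+1}$ both sum to 1, some $t\in\mathcal G$ has $q_{h+1}(t)\ge p_{h+1}(t)$. By C1 and (2),

$$
\kappa g_h\le p_{h+1}(t)-x_{h+1}(t)\le0,
$$

so $g_h=0$. Hence $\pi$ almost surely plays $a^1$ before step $H$, and its state distribution is $p_h$ at every step $h\le H$. This gives condition 1, and (2) at step $H$ is condition 2.

Conversely, condition 1 gives $x_h=p_h$ for $h<H$ and $x_H(s)=p_H(s)\pi_H(a^1\mid s)$. With condition 2, this yields (2).

Finally, the value gap of a minimizer is

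$$
g_H\le\sum_s\big(p_H(s)-\min\{p_H(s),q_H(s)\}\big)=\Delta .
$$

If $|\mathcal A|\ge2$, we can choose $\pi_H$ with equality throughout condition 2. The gap is then $\Delta$. ∎

### A.3 Proof of Theorem 1

By Proposition 1, the gap is at most $\Delta\le1$. Each $m\,q_H(s)$ is binomial with parameters $m$ and $p_H(s)$. Jensen's inequality and Cauchy–Schwarz give

$$
\mathbb E[\Delta]\le\frac12\sum_s\sqrt{\frac{p_H(s)(1-p_H(s))}{m}}
\le\frac12\sqrt{\frac{\sum_s p_H(s)\cdot\sum_s(1-p_H(s))}{m}}
=\frac12\sqrt{\frac{|\mathcal G|-1}{m}} .
$$

For the high-probability bound, we use the bounded differences inequality [McDiarmid, 1989]. If a function $Z$ of $m$ independent variables changes by at most $b$ when any one variable is changed, then

$$
\mathbb P(Z-\mathbb EZ\ge\lambda)\le\exp\big(-2\lambda^2/(mb^2)\big)\qquad\text{for all }\lambda>0.
$$

Changing one trajectory changes $\Delta$ by at most $1/m$. Take $Z=\Delta$, $b=1/m$ and $\lambda=\sqrt{\ln(1/\delta)/(2m)}$. ∎

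### A.4 Proof of Theorem 2

Let $e_h=\sum_s\big(\min\{p_h(s),q_h(s)\}-x_h(s)\big)_+$ be the total violation of (2) at step $h$. For real numbers $x\le p$ and $q$, the cases $q\ge p$ and $q<p$ both give

$$
(q-x)_+-(q-p)_+=(\min\{p,q\}-x)_+ .
$$

By Lemma 1, it follows that $2\sum_h e_h=f(\pi)-f(\pi^{\rm E})\le\eta$.

For $h<H$, choose $t$ with $q_{h+1}(t)\ge p_{h+1}(t)$, as before. Then C1 gives

$$
\kappa g_h\le p_{h+1}(t)-x_{h+1}(t)\le e_{h+1}.
$$

At the last step, adding and subtracting $\min\{p_H,q_H\}$ gives $g_H\le\Delta+e_H$. Since $\kappa\le1$,

$$
\sum_h g_h\le\Delta+\Big(1+\frac1\kappa\Big)\sum_h e_h\le\Delta+\frac\eta\kappa . \qquad ∎
$$

## B Proof of Results in Section 4

### B.1 Proof of Proposition 2

Take good states $u,v$, one bad state and two actions. Set $\rho(v)=1/m$, and set $P_h(v\mid s,a^1)=1/(mH)$ for both good states $s$. The remaining probability goes to $u$.

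Let $E$ be the event that no demonstration visits $v$. Since $(1-1/k)^k\ge1/4$ for $k\ge2$,

$$
\mathbb P(E)=\Big(1-\frac1m\Big)^m\Big(1-\frac1{mH}\Big)^{m(H-1)}\ge\frac1{16}.
$$

On $E$, we have $\widetilde q_h(v)=0$ and $\widetilde q_h(u)=\mathbb P^{\pi^{\rm E}}(s_1=\dots=s_h=u)$. For an unnormalized estimate, the computation that proved C2 gives

$$
f(\pi)=2\sum_{h,s}\big(\widetilde q_h(s)-x_h(s)\big)_++\sum_h\big(1-\|\widetilde q_h\|_1\big).
$$

Consider the policy that always plays $a^1$ at $u$ and the other action at $v$. On $E$, it copies the expert on $\mathcal D_1$ and satisfies $x_h\ge\widetilde q_h$. The first sum vanishes, so this policy minimizes $f$, even over all policies.

With probability $1/m$ the policy starts at $v$ and earns nothing, so its gap is at least $H/m$. Select it on $E$. Gaps are nonnegative outside $E$, so the expected gap is at least $H/(16m)$. ∎

### B.2 Proof of Corollary 1

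The prefixes in $\mathcal D_1$ are covered and have positive probability. Hence $\|\widetilde q_h\|_1>0$, and $q$ is admissible. The expert is feasible for MIMIC-MD and minimizes (1) over all policies. So every constrained minimizer is also an unconstrained one.

Since $\|q_H-\widetilde q_H\|_1=\big|1-\|\widetilde q_H\|_1\big|\le\|\widetilde q_H-p_H\|_1$, Proposition 1 bounds the gap by

$$
\tfrac12\|q_H-p_H\|_1\le\|\widetilde q_H-p_H\|_1 .
$$

The remaining computation follows Rajaraman et al. [2020] and Xu et al. [2021]. Let $\mu(s)=\mathbb P^{\pi^{\rm E}}(s_H=s,\ \text{prefix not covered})$, which depends on $\mathcal D_1$. Given $\mathcal D_1$, the variable $\widetilde q_H(s)$ has mean $p_H(s)$ and variance at most $\mu(s)/n$. By Jensen's inequality and Cauchy–Schwarz,

$$
\mathbb E\|\widetilde q_H-p_H\|_1\le\sqrt{\frac{|\mathcal G|}{n}\,\mathbb E\sum_s\mu(s)} .
$$

We always have $\sum_s\mu(s)\le1$. A union bound over steps also gives

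$$
\mathbb E\sum_s\mu(s)\le\sum_{h,s}p_h(s)\big(1-p_h(s)\big)^n\le\frac{H|\mathcal G|}{n},
$$

because $z(1-z)^n\le ze^{-nz}\le1/n$ on $[0,1]$. Substituting $n=m/2$ yields both bounds. ∎
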